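\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{prop}{Proposition}
\newtheorem{thm}[prop]{Theorem}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{cor}[prop]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[prop]{Remark}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\HS}{\mathcal{H}}
\newcommand{\Nuc}{\mathcal{N}}
\newcommand{\Sol}{\mathcal{S}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\wrt}{\,\mathrm{d}}

\title{Uniqueness, finiteness and stability of convolutional image atoms in a convex variational model}
\author{Claude}
\date{Autonomous unpublished manuscript}

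\begin{document}
\maketitle

\begin{abstract}
The convex model of Chambolle, Holler and Pock for learning convolutional image atoms from corrupted or incomplete data is studied in function space. Under the hypotheses of their existence theorem, all minimizers are shown to share their singular vectors. Hence the learned atoms are unique, and only the weights of certain blocks of atoms can vary. For continuous data terms the number of atoms is finite, although the data are infinite dimensional. For a quadratic data term with weight $\lambda$ and data $f$, this number is $O(\lambda^2\|f\|^2)$, and this order is attained. In the quadratic case, Lipschitz stability in the nuclear norm is also proven, up to the block weights and without any injectivity or non-degeneracy assumption. The bound on the number of atoms extends to all local minimizers of the semi-convex variant of the model.
\end{abstract}

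\section{Introduction}

Regularization functionals that adapt to the data are useful in imaging because they can describe textures for which no handcrafted model is available. When such a functional is used to learn image features, these features become an output of the method. One then wants the usual guarantees of regularization theory to hold for them too: they should be determined by the data and depend on the data in a controlled way. For convolutional dictionary learning, a first obstacle is the non-convexity of the learning problem.

Chambolle, Holler and Pock \cite{CHP} remove this obstacle by lifting pairs of coefficient images and atoms to tensors, which are penalized by the sum of an $L^{1,2}$ norm and a nuclear norm. The learned atoms are the right singular vectors of a minimizing tensor. Their main result \cite[Proposition 8]{CHP} is that the resulting cartoon-texture problem has a solution in function space. Stability, in the sense of weak convergence along subsequences, follows from general theory \cite{HKPS}. This leaves three questions about the atoms open. The energy is not strictly convex, so different minimizers might produce different atoms. The nuclear norm is meant to keep the number of atoms small, but the existence theorem allows infinite rank. Finally, weak convergence gives no estimate for the effect of a data error.

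The goal of this work is to answer these questions. Our main result, Theorem \ref{thm:main}, strengthens the existence theorem for the convex model as follows.
\begin{itemize}
\item Without any additional assumption, and in particular for inpainting, all minimizers are nonnegative combinations of the same \emph{blocks}. These are tensors with disjoint supports and mutually orthogonal atoms.
\item For continuous data terms, the blocks contain only finitely many atoms in total. The bound is explicit, and Proposition \ref{prop:lower} shows that it is optimal up to a constant factor.
\item For quadratic data terms, the minimizing tensor is locally a Lipschitz function of the data and of finitely many block weights. In the pure texture model the weights are controlled as well, and we characterize when the solution map is single-valued and locally Lipschitz.
\end{itemize}

Regarding earlier work, the model of \cite{CHP} has been embedded in a general existence and stability theory in \cite{BCH}, and a non-convex multi-layer relative is analyzed in \cite{HH}. To our knowledge, neither uniqueness nor finiteness of the atoms has been established for it. Representer theorems \cite{Boyer,BC} provide some sparse solution when the data are finite dimensional, whereas we bound the rank of every solution for infinite dimensional data. The mechanism behind our upper bound is the one that gives finite support in $\ell^1$ regularization \cite{GHS}. Nuclear norm regularization between Hilbert spaces is studied in \cite{APS}, where rank-one operators are recovered under a non-degenerate source condition.

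The closest structural results are finite dimensional. The faces of the sum of the nuclear norm and the entrywise $\ell^1$ norm are studied in \cite{DVW}, and we share with that work the idea of intersecting the faces of two norms. Segments on which the nuclear norm is affine are described by a common polar factor in \cite{HP}. The sum of norms used here appears in compressed sensing under restricted isometry assumptions \cite{GV}. For the nuclear norm alone, an error bound holds under strict complementarity and can fail without it \cite{ZS}. Local Lipschitz continuity of regularized least squares solutions is characterized in \cite{Nghia,CHNS} by injectivity on the span of a face. Part (iv) of our theorem contains an infinite dimensional counterpart of this criterion. The result of \cite{CHNS} requires Euclidean spaces and a $\mathcal C^2$-cone reducible conjugate, and our proof is different.

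\subsection{Outline of the paper}

Section \ref{sec:idea} explains the main ideas in a formal setting. Section \ref{sec:continuous} analyzes the faces of the texture norm in function space and derives the main theorem. Section \ref{sec:number} proves the lower bound on the number of atoms and treats the semi-convex model. An appendix states the standard results that we use.

\section{A block structure for image atoms}\label{sec:idea}

Think of the lifted variable $C$ as a matrix whose row $C(y)$ is the patch placed at position $y$, and let $K$ be the operator that adds up these patches. With data $f$, a forward operator $A$, a data term $D$ and a cartoon prior $R$, the model reads
\[
\min_{u,C}\ \lambda D(Au,f)+R(u-KC)+\nu\|C\|_{1,2}+(1-\nu)\|C\|_* .
\]
If $C$ and $C'$ belong to two minimizers, both norms are affine on the segment between them. For the nuclear norm, this means that $C=WS$ and $C'=WS'$, with a common partial isometry $W$ and positive semi-definite $S,S'$. For the $L^{1,2}$ norm, it means that the rows are parallel, say $C(y)=a(y)Z(y)$ and $C'(y)=a'(y)Z(y)$. Computing $C^*C'$ in both ways gives
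\[
SS'=C^*C'=\sum_y a(y)a'(y)\,Z(y)\otimes Z(y).
\]
The right-hand side is symmetric. Hence $S$ and $S'$ commute, and $C$ and $C'$ have the same atoms. Neither of the two norms has this effect on its own.

Finiteness has a different source. The optimality conditions provide a Hilbert--Schmidt operator whose inner product with every singular pair $c_i\otimes p_i$ of a minimizer is at least $1-\nu$. By Bessel's inequality, there are only finitely many such pairs.

For stability, we use approximate versions of the commutation argument. The main step is to split the difference of two solutions for nearby data into a positive and a negative part, and to show that each part is close to a nonnegative combination of blocks.

\section{The model in a continuous setting}\label{sec:continuous}

Let $\Omega\subset\R^d$ be a bounded Lipschitz domain and $\Sigma$ an open ball or cube centered at the origin. We set $\Omega_\Sigma=\Omega+\Sigma$ and $\omega=|\Omega_\Sigma|^{1/2}$, and fix $1<q\le2$ and $\nu\in(0,1)$. Atoms belong to $H=\ker M$, where $M$ is a bounded linear map from $L^2(\Sigma)$ to a finite dimensional space. We write $P_H$ for the orthogonal projection onto $H$, and $|\cdot|$ for the norm in $H$.

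\subsection{The lifted problem}

We identify $\HS=L^2(\Omega_\Sigma,H)$ with the Hilbert--Schmidt operators from $H$ to $L^2(\Omega_\Sigma)$ via $(Cp)(y)=(C(y),p)$. Its norm is $\|\cdot\|_2$ and its inner product is $\langle T,C\rangle=\tr(T^*C)$. The nuclear operators form a separable Banach space $\Nuc\subset\HS$ with norm $\|\cdot\|_*$. \emph{All distances $\dist$ between tensors refer to $\|\cdot\|_*$.} Each $C\in\Nuc$ has a singular value decomposition (SVD) $C=\sum_i\sigma_i\,c_i\otimes p_i$, with $\sigma_i>0$ and orthonormal systems $(c_i)_i\subset L^2(\Omega_\Sigma)$, $(p_i)_i\subset H$. The $p_i$ are the \emph{atoms} of $C$. By $|C|$ we always mean the function $y\mapsto|C(y)|$, and $\|C\|_{1,2}=\int_{\Omega_\Sigma}|C|\wrt y$. We have
\begin{equation}\label{eq:norms}
\|C\|_{1,2}\le\omega\|C\|_2\le\omega\|C\|_*,\qquad \|C\|_*\le\sqrt{\rank C}\,\|C\|_2 .
\end{equation}
The texture norm is
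\[
J(C)=\nu\|C\|_{1,2}+(1-\nu)\|C\|_* .
\]
It is equivalent to $\|\cdot\|_*$ on $\Nuc$ and is extended by $+\infty$ to $\HS$. The lifted convolution $K:\HS\to L^2(\Omega)$, with $K(c\otimes p)=(c*p)|_\Omega$, has the adjoint $K^*w(y)=P_H[w(y+\cdot)]$, where $w$ is extended by zero. Thus
\begin{equation}\label{eq:K}
\|K^*w\|_2\le|\Sigma|^{1/2}\|w\|_2,\qquad |K^*w(y)|\le\|w\|_2,\qquad \|KC\|_\infty\le\|C\|_* .
\end{equation}
We consider the problem
\begin{equation}\label{eq:P}\tag{P}
\min_{u\in L^q(\Omega),\,C\in\Nuc}\ E(u,C):=\lambda D(Au,f)+R(u-KC)+J(C),\qquad\lambda>0 .
\end{equation}
This is the convex problem (P) of \cite{CHP}, with the tensor kept as a variable and the two balancing weights absorbed into $\lambda$ and $R$. Indeed, the penalty of \cite{CHP} is finite only on $\Nuc$, where the projective norm of $\mathcal M(\Omega_\Sigma)\otimes_\pi L^2(\Sigma)$ equals $\|\cdot\|_{1,2}$; see \cite[Chapter 2]{Ryan}.

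Throughout, we make the assumptions of \cite[Proposition 8]{CHP}:
\begin{itemize}
\item $R:L^q(\Omega)\to[0,\infty]$ is convex and lower semi-continuous. It is invariant under translations by a finite dimensional subspace $U$, and $\|v\|_q\le c_RR(v)$ for all $v$ in a closed complement of $U$.
\item $A:L^q(\Omega)\to Y$ is a bounded linear map into a Banach space, and $D(\cdot,f):Y\to[0,\infty]$ is convex and lower semi-continuous. If $u_n^1\in U$ and both $(u_n^2)_n$ and $(D(A(u^1_n+u^2_n),f))_n$ are bounded, then $(Au_n^1)_n$ is bounded.
\end{itemize}
We also exclude the trivial case $E\equiv\infty$. By \cite[Lemma 7 and Proposition 8]{CHP}, \eqref{eq:P} then has a solution. We denote by $\Sol(f)$ the set of all tensors $C$ for which some $(u,C)$ solves \eqref{eq:P}, and by $\|A\|$ the norm of $A$ as an operator on $L^2(\Omega)$.

A \emph{block family} is an at most countable, possibly empty, family $(B_j)_j\subset\Nuc$ such that $\|B_j\|_*=1$, the sets $\{B_j\neq0\}\subset\Omega_\Sigma$ are pairwise disjoint up to null sets, and the spaces $(\ker B_j)^\perp\subset H$ are pairwise orthogonal. We set
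\[
\cone(B_j)=\Big\{\sum_jt_jB_j \Bigm| t_j\ge0,\ \sum_jt_j<\infty\Big\}.
\]
Joining the SVDs of the $B_j$ gives one pair of orthonormal systems that diagonalizes every element of this cone. Moreover, $J(\sum_jt_jB_j)=\sum_jt_jJ(B_j)$ on the cone.

\subsection{The faces of the texture norm}

Let $Z\in\HS$ satisfy $|Z|\le1$ almost everywhere, and let $W:H\to L^2(\Omega_\Sigma)$ be a linear operator with $\|W\|_\op\le1$. For $C\in\Nuc$ we define
\[
g_Z(C)=\int_{\Omega_\Sigma}\big(|C|-(Z,C)\big)\wrt y,\qquad h_W(C)=\|C\|_*-\tr(W^*C),\qquad \Lambda C=C-(Z,C)Z,
\]
where $(Z,C)$ is the pointwise inner product. The functionals $g_Z$ and $h_W$ are nonnegative, sublinear and continuous on $\Nuc$. The map $\Lambda$ is linear and satisfies $|\Lambda C|\le|C|$. We also set $V=\ker(I-W^*W)$, the subspace on which $W$ is isometric.

\begin{lem}\label{lem:gaps}
For $C\in\Nuc$ with SVD $\sum_i\sigma_ic_i\otimes p_i$ we have
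\begin{gather}
\max\big\{\big|C-|C|Z\big|^2,\ |\Lambda C|^2\big\}\le2|C|\big(|C|-(Z,C)\big)\quad\text{almost everywhere},\label{eq:gapZ}\\
2h_W(C)=\sum_i\sigma_i\big(\|c_i-Wp_i\|_2^2+1-\|Wp_i\|_2^2\big)\ge\sum_i\sigma_i|p_i-W^*c_i|^2.\label{eq:gapW}
\end{gather}
In particular, $g_Z(C)=0$ implies $C=|C|Z$ and $\Lambda C=0$. Further, $h_W(C)=0$ if and only if $C=WS$ with a positive semi-definite nuclear operator $S$ whose range lies in $V$. In this case $S=W^*C$, $Wp_i=c_i$ and $W^*c_i=p_i$.
\end{lem}
\begin{proof}
Expanding the squares and using $|Z|\le1$ gives
\[
\big|C-|C|Z\big|^2\le2|C|^2-2|C|(Z,C),\qquad |\Lambda C|^2\le|C|^2-(Z,C)^2,
\]
and \eqref{eq:gapZ} follows. Since $h_W(C)=\sum_i\sigma_i(1-(c_i,Wp_i))$, expanding the squares also gives \eqref{eq:gapW}. If $h_W(C)=0$, then $Wp_i=c_i$ and $W^*c_i=p_i$, and we take $S=\sum_i\sigma_ip_i\otimes p_i$. The converse holds since $W$ is isometric on $V$.
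\end{proof}

The next lemma makes the argument of Section \ref{sec:idea} rigorous.

\begin{lem}\label{lem:blocks}
\begin{enumerate}[(a)]
\item If $S,S'$ are self-adjoint nuclear operators on $H$ with ranges in $V$, and $\Lambda(WS)=\Lambda(WS')=0$, then $SS'=S'S$.
\item The set $\Cc=\{C\in\Nuc\mid h_W(C)=0,\ \Lambda C=0\}$ equals $\cone(B_j)$ for a block family $(B_j)_j$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) Write $WS=aZ$ and $WS'=a'Z$ with scalar functions $a,a'\in L^2(\Omega_\Sigma)$. Since $W^*WS'=S'$, we have for all $p,p'\in H$
\[
(SS'p',p)=(WS'p',WSp)=\int_{\Omega_\Sigma}aa'\,(Z,p)(Z,p')\wrt y .
\]
This is symmetric in $p$ and $p'$. Hence $SS'$ is self-adjoint, which is the claim.

(b) The set $\Cc$ is a closed convex cone in $\Nuc$. Take a dense sequence $(C_n)_{n\ge1}$ in $\Cc$ and put
\[
C_0=\sum_n\frac{2^{-n}}{1+\|C_n\|_*}\,C_n\in\Cc,\qquad S_0=W^*C_0 .
\]
By Lemma \ref{lem:gaps} and (a), the operators $W^*C$ with $C\in\Cc$ are positive semi-definite and commute. By positivity and density, they all vanish on $\ker S_0$. The eigenspaces of $S_0$ for positive eigenvalues are finite dimensional and invariant under all of these operators. Hence $(\ker S_0)^\perp\subset V$ has an orthonormal basis $(p_i)_i$ of common eigenvectors. The functions $c_i=Wp_i$ are orthonormal, and every $C\in\Cc$ has the form $\sum_i\sigma_ic_i\otimes p_i$ with $\sigma_i\ge0$. The coefficients $\sigma_i^0$ of $C_0$ are all positive.

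Join two indices $i,k$ if $c_ic_k\neq0$ on a set of positive measure, and let $(I_j)_j$ be the connected components of the resulting graph. Let $B_j$ be $\sum_{i\in I_j}\sigma_i^0c_i\otimes p_i$, normalized in $\Nuc$. These tensors form a block family, and $h_W(B_j)=0$. Each $B_j$ is a multiple of the restriction of $C_0$ to a subset of $\Omega_\Sigma$, so $\Lambda B_j=0$. Thus $\cone(B_j)\subset\Cc$.

Conversely, let $C=\sum_i\sigma_ic_i\otimes p_i\in\Cc$. For almost every $y$, both $C(y)$ and $C_0(y)$ are multiples of $Z(y)$. Comparing their coordinates along $p_i$ and $p_k$ gives
\[
(\sigma_i\sigma_k^0-\sigma_k\sigma_i^0)\,c_i(y)c_k(y)=0 .
\]
Hence $\sigma_i/\sigma_i^0$ is constant on each $I_j$, that is, $C\in\cone(B_j)$.
\end{proof}

Now let $\T=\partial J(0)\subset\HS$, and define for $T\in\T$
\[
G_T(C)=J(C)-\langle T,C\rangle,\qquad F(T)=\{C\in\Nuc\mid G_T(C)=0\}.
\]
Then $0\le G_T\le2J$, and $T\in\partial J(C)$ is equivalent to $T\in\T$ and $C\in F(T)$. Since $\|\cdot\|_{1,2}$ is continuous on $\HS$, the sum rule (see the appendix) provides $Z,W\in\HS$ with $|Z|\le1$, $\|W\|_\op\le1$ and
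\begin{equation}\label{eq:split}
T=\nu Z+(1-\nu)W,\qquad\text{so that}\qquad G_T=\nu g_Z+(1-\nu)h_W .
\end{equation}
Here $W$ is compact. Hence $V$ is finite dimensional, and the family in Lemma \ref{lem:blocks} is finite.

\begin{lem}\label{lem:face}
Let $T\in\T$. Then $F(T)=\cone(B_1,\dots,B_m)$ for a finite block family, and
\[
\sum_{j=1}^m\rank B_j\le\frac{\|T\|_2^2}{(1-\nu)^2}.
\]
Moreover, if $C\in F(T)$ has the SVD $\sum_i\sigma_ic_i\otimes p_i$, then
\begin{equation}\label{eq:pair}
\langle T,c_i\otimes p_i\rangle\ge1-\nu\quad\text{for all }i .
\end{equation}
\end{lem}
\begin{proof}
By \eqref{eq:split} and Lemma \ref{lem:gaps}, we have $F(T)\subset\Cc=\cone(B_j)$. On this cone, $G_T(\sum_jt_jB_j)=\sum_jt_jG_T(B_j)$. Hence $F(T)$ is generated by the blocks with $G_T(B_j)=0$.

For $C\in F(T)$ we have $C=|C|Z$ and $Wp_i=c_i$. Also $c_i=Cp_i/\sigma_i$ vanishes where $C$ does. Therefore
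\[
\langle T,c_i\otimes p_i\rangle=\nu\int_{\{C\ne0\}}\frac{\sigma_ic_i^2}{|C|}\wrt y+1-\nu\ge1-\nu .
\]
The tensors $c_i\otimes p_i$ are orthonormal in $\HS$. Bessel's inequality, applied with $C=B_1+\dots+B_m$, gives the rank bound.
\end{proof}

\subsection{Perturbation of the faces}

We first show that $G_T$ controls the distance to $F(T)$. The first step of the proof is a Hilbert space version of a known estimate for the nuclear norm; see \cite[Section 4.4]{ZS} and \cite[Lemma 4.2]{Nghia}. In the second step, commutativity turns a semi-definite constraint into a polyhedral one.

\begin{lem}\label{lem:growth}
For every $T\in\T$ there is $\kappa>0$ such that
\[
\dist(C,F(T))^2\le\kappa\,\|C\|_*\,G_T(C)\qquad\text{for all }C\in\Nuc .
\]
\end{lem}
\begin{proof}
By homogeneity, assume $\|C\|_*=1$, and put $\gamma=G_T(C)^{1/2}$. We write $\lesssim$ for inequalities up to constants that do not depend on $C$. Note that $\gamma\lesssim1$.

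\emph{Step 1.} Let $P$ be the orthogonal projection onto $V$. Since $W^*W$ is compact, there is $\vartheta>0$ such that $1-\|Wp\|_2^2\ge\vartheta|p-Pp|^2$ for all unit vectors $p\in H$. Using the SVD of $C$, put $S=\sum_i\sigma_iPp_i\otimes Pp_i$. By the Cauchy--Schwarz inequality and \eqref{eq:gapW},
\[
\|C-WS\|_*\le\sum_i\sigma_i\big(\|c_i-Wp_i\|_2+2|p_i-Pp_i|\big)\lesssim\gamma .
\]
Also, \eqref{eq:gapZ} gives $\|\Lambda C\|_{1,2}\le(2\|C\|_{1,2}\,g_Z(C))^{1/2}\lesssim\gamma$. Hence $\|\Lambda(WS)\|_{1,2}\lesssim\gamma$.

\emph{Step 2.} Let $L$ be the kernel of the linear map $S'\mapsto\Lambda(WS')$ on the finite dimensional space of self-adjoint operators on $V$. By Step 1, there is $S_1\in L$ with $\|S-S_1\|_*\lesssim\gamma$. By Lemma \ref{lem:blocks}(a), all elements of $L$ are diagonal in one orthonormal basis of $V$. The cone $L_+$ of positive semi-definite elements of $L$ is thus defined by nonnegativity of the diagonal entries. Since $S$ is positive semi-definite, the negative parts of the diagonal entries of $S_1$ are $\lesssim\gamma$. Hoffman's bound (see the appendix) gives $S_2\in L_+$ with $\|S_1-S_2\|_*\lesssim\gamma$. Then $C'=WS_2$ belongs to $\Cc$, and $\|C-C'\|_*\lesssim\gamma$.

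\emph{Step 3.} Write $C'=\sum_jt_jB_j$ with the finitely many blocks of $\Cc$. We have
\[
\sum_jt_jG_T(B_j)=G_T(C')\le G_T(C)+2J(C'-C)\lesssim\gamma .
\]
Deleting the blocks with $G_T(B_j)>0$ therefore changes $C'$ by $\lesssim\gamma$, and yields an element of $F(T)$.
\end{proof}

The constant in Lemma \ref{lem:growth} depends on $T$, so the lemma does not suffice to compare two faces that both vary. The following splitting has uniform constants.

\begin{lem}\label{lem:splitting}
Let $T=K^*w$ and $T'=K^*w'$ belong to $\T$, and let $C\in F(T)$, $C'\in F(T')$. Assume that $\|w\|_2,\|w'\|_2,\|C\|_*,\|C'\|_*\le\rho$, and put $\Delta=C-C'$ and $\gamma=G_T(C')^{1/2}$. Then there are $\Delta_+,\Delta_-\in\Nuc$ with
\[
\|\Delta-(\Delta_+-\Delta_-)\|_*\lesssim\gamma,\qquad G_T(\Delta_\pm)\lesssim\gamma,\qquad\|\Delta_\pm\|_*\lesssim\|\Delta\|_*+\gamma,
\]
where the constants depend only on $\rho$, $\nu$, $\Omega$ and $\Sigma$.
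\end{lem}
\begin{proof}
Let $(Z,W)$ and $(Z',W')$ be decompositions of $T$ and $T'$ as in \eqref{eq:split}. By Lemma \ref{lem:face} and \eqref{eq:K}, the ranks of $C$ and $C'$ are $\lesssim1$. All error terms below thus have rank $\lesssim1$, and by \eqref{eq:norms} their Hilbert--Schmidt and nuclear norms are comparable. We write $O(\gamma)$ for a term of nuclear norm $\lesssim\gamma$, and note that $\gamma\lesssim1$. Since $C'=W'S'$ with $\|S'\|_\op\le\rho$, \eqref{eq:K} also gives the pointwise bound
\[
|C'|\le\rho|W'|\le\rho\,\frac{\rho+\nu}{1-\nu}.
\]

\emph{Step 1: Definition of $\Delta_\pm$.} Put $\bar C=C+C'$ and $\tau=(|C|-|C'|)/(|C|+|C'|)$, with $\tau=0$ where the denominator vanishes. With $\tau_\pm=\max\{\pm\tau,0\}$, define $\Delta_\pm=\tau_\pm\bar C$. Let $e=C'-|C'|Z$. The pointwise bound and \eqref{eq:gapZ} give $\|e\|_2\lesssim\gamma$. Since $C=|C|Z$, we have $\tau\bar C-\Delta=(1+\tau)e$. The left-hand side has rank $\lesssim1$, and hence
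\begin{equation}\label{eq:tau}
\Delta_+-\Delta_-=\tau\bar C=\Delta+O(\gamma).
\end{equation}
This is the first estimate. The third follows from $\|\Delta_\pm\|_2\le\|\tau\bar C\|_2$. The integrand of $g_Z$ is nonnegative and sublinear, and $0\le\tau_\pm\le1$. Thus
\[
g_Z(\Delta_\pm)\le g_Z(\bar C)\le g_Z(C')\lesssim\gamma^2\lesssim\gamma .
\]
It remains to estimate $h_W(\Delta_\pm)$.

\emph{Step 2: A commutator estimate.} From the SVDs of $C$ and $C'$, form the positive semi-definite operators $Q=\sum_i\sigma_ic_i\otimes c_i$ and $Q'=\sum_i\sigma_i'c_i'\otimes c_i'$ on $L^2(\Omega_\Sigma)$, and put $\bar Q=Q+Q'$. By \eqref{eq:gapW} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:Q}
CW^*=Q,\qquad C=QW,\qquad C'W^*=Q'+O(\gamma),\qquad C'=Q'W+O(\gamma).
\end{equation}
Regard $\tau$ as a multiplication operator. Multiplying \eqref{eq:tau} by $W^*$ from the right gives $\tau\bar Q=Q-Q'+O(\gamma)$. Since $Q-Q'$ is self-adjoint, $\tau\bar Q-\bar Q\tau=O(\gamma)$. In terms of the integral kernel $k$ of $\bar Q$, this implies
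\begin{equation}\label{eq:comm}
\iint|\tau(y)-\tau(y')|^2\,|k(y,y')|^2\wrt y\wrt y'\lesssim\gamma^2 .
\end{equation}

\emph{Step 3: Conclusion.} The operator $X=\sqrt{\tau_+}\,\bar Q\sqrt{\tau_+}$ is positive semi-definite. For $s,t\ge0$ we have $|\sqrt s(\sqrt s-\sqrt t)|\le|s-t|$. Hence the kernel of $\tau_+\bar Q-X$ is bounded in modulus by $|\tau(y)-\tau(y')||k(y,y')|$, and \eqref{eq:comm} gives $\tau_+\bar Q=X+O(\gamma)$. By \eqref{eq:Q},
\[
\Delta_+=XW+O(\gamma),\qquad\Delta_+W^*=X+O(\gamma).
\]
As $\|XW\|_*\le\tr X$, we conclude that $h_W(\Delta_+)=\|\Delta_+\|_*-\tr(\Delta_+W^*)\lesssim\gamma$. The same argument applies to $\Delta_-$.
\end{proof}

\begin{lem}\label{lem:twopoint}
Let $T=K^*w\in\T$ and $\rho>0$. Let $\Phi$ be a bounded linear map from $\Nuc$ to a normed space, and assume that $\Phi$ is injective on $\spn F(T)$. Then there are $\epsilon,\kappa>0$ such that
\[
\|C_1-C_2\|_*\le\kappa\big(\|w_1-w_2\|_2+\|\Phi(C_1-C_2)\|\big)
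\]
whenever $K^*w_i\in\T$, $\|w_i-w\|_2\le\epsilon$, $C_i\in F(K^*w_i)$ and $\|C_i\|_*\le\rho$ for $i=1,2$.
\end{lem}
\begin{proof}
Put $T_i=K^*w_i$, $\Delta=C_1-C_2$ and $\gamma=G_{T_1}(C_2)^{1/2}$. The constants implicit in $\lesssim$ will not depend on $\epsilon\in(0,1)$. First,
\begin{equation}\label{eq:sym}
\gamma^2\le G_{T_1}(C_2)+G_{T_2}(C_1)=\langle T_1-T_2,\Delta\rangle\le|\Sigma|^{1/2}\|w_1-w_2\|_2\|\Delta\|_* .
\end{equation}
If $\gamma>\epsilon\|\Delta\|_*$, this gives $\|\Delta\|_*\le|\Sigma|^{1/2}\epsilon^{-2}\|w_1-w_2\|_2$, and we are done.

Otherwise, apply Lemma \ref{lem:splitting} to $(T_1,C_1)$ and $(T_2,C_2)$. We obtain $\|\Delta_\pm\|_*\lesssim\|\Delta\|_*$ and
\[
G_T(\Delta_\pm)\le G_{T_1}(\Delta_\pm)+\|T-T_1\|_2\|\Delta_\pm\|_2\lesssim\epsilon\|\Delta\|_* .
\]
Lemma \ref{lem:growth}, for the fixed $T$, gives $\dist(\Delta_\pm,F(T))\lesssim\sqrt\epsilon\,\|\Delta\|_*$. Hence $\dist(\Delta,\spn F(T))\lesssim\sqrt\epsilon\,\|\Delta\|_*$. Since $\Phi$ is bounded, and injective on this finite dimensional space,
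\[
\|\Delta\|_*\lesssim\|\Phi\Delta\|+\dist(\Delta,\spn F(T))\lesssim\|\Phi\Delta\|+\sqrt\epsilon\,\|\Delta\|_* .
\]
For sufficiently small $\epsilon$, the last term can be absorbed.
\end{proof}

\subsection{Well-posedness of the cartoon-texture model}

We can now state the main result. By the \emph{quadratic case} we mean that $Y$ is a Hilbert space, $D(y,f)=\frac12\|y-f\|^2$ and $R(0)=0$. We write $\I_{\{0\}}$ for the convex indicator function of $\{0\}$. The constants $\kappa$ and $\epsilon$ below may depend on $f$ and on the model.

\begin{thm}\label{thm:main}
Under the standing assumptions, the following holds.
\begin{enumerate}[(i)]
\item \emph{Uniqueness of the atoms.} There is a block family with $\Sol(f)\subset\cone(B_j)$. In particular, there are orthonormal systems $(c_i)_i$, $(p_i)_i$ such that every $C\in\Sol(f)$ equals $\sum_i\sigma_ic_i\otimes p_i$ for some $\sigma_i\ge0$.

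\item \emph{Finiteness.} Let $D(\cdot,f)$ be real-valued and continuous, and let $\ell$ be a Lipschitz constant of it near $A\bar u$ for some solution $(\bar u,\bar C)$. Then the family can be chosen as $B_1,\dots,B_m$ with
\begin{equation}\label{eq:rank}
\sum_{j=1}^m\rank B_j\le|\Sigma|\Big(\frac{\lambda\ell\|A\|}{1-\nu}\Big)^2 .
\end{equation}
Moreover, $F=\cone(B_1,\dots,B_m)$ satisfies $\dist(C,F)^2\le\kappa\|C\|_*\big(E(u,C)-\min E\big)$ for all $(u,C)$ of finite energy.

\item \emph{Lipschitz stability.} In the quadratic case, \eqref{eq:rank} holds with $\ell$ replaced by $\|f\|$, and
\begin{equation}\label{eq:calm}
\dist(C',F)\le\kappa\,\|C'\|_*\,\|f'-f\|\qquad\text{for all }f'\in Y,\ C'\in\Sol(f').
\end{equation}
Further, whenever $\|f_i-f\|\le\epsilon$ and $C_i\in\Sol(f_i)$ for $i=1,2$,
\begin{equation}\label{eq:lip}
\|C_1-C_2\|_*\le\kappa\Big(\|f_1-f_2\|+\sum_{j=1}^m|\langle B_j,C_1-C_2\rangle|\Big).
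\end{equation}

\item \emph{The pure texture model.} In the quadratic case with $R=\I_{\{0\}}$, the set $\Sol(f)$ is a polytope, and
\[
\dist(C',\Sol(f))\le\kappa\|f'-f\|\qquad\text{for }\|f'-f\|\le\epsilon,\ C'\in\Sol(f').
\]
In addition, the following are equivalent:
\begin{enumerate}[(a)]
\item $AKB_1,\dots,AKB_m$ are linearly independent;
\item $\Sol$ is single-valued near $f$;
\item $\Sol$ is single-valued and Lipschitz continuous from a neighborhood of $f$ to $\Nuc$.
\end{enumerate}
\end{enumerate}
\end{thm}

\begin{proof}
(i) The energy is a sum of convex terms and is constant on the convex set of solutions. Hence each term is affine on this set. In particular, $\|\cdot\|_{1,2}$ and $\|\cdot\|_*$ are affine on $\Sol(f)$, which is bounded in $\Nuc$. Take a dense sequence $(C_n)_{n\ge1}$ in $\Sol(f)$ and put $C_0=\sum_n2^{-n}C_n$. By homogeneity and continuity, $\|C_0\|=\sum_n2^{-n}\|C_n\|$ for both norms.

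Let $Z=C_0/|C_0|$, with $Z=0$ where $C_0=0$, and let $W$ be the partial isometry in the polar decomposition of $C_0$. Then
\[
\sum_n2^{-n}g_Z(C_n)=g_Z(C_0)=0,\qquad\sum_n2^{-n}h_W(C_n)=h_W(C_0)=0 .
\]
By density, $g_Z$ and $h_W$ vanish on $\Sol(f)$. Lemmas \ref{lem:gaps} and \ref{lem:blocks} give the claim.

(ii) We use $b=u-KC$ and $C$ as variables. By the sum and chain rules, $(\bar u,\bar C)$ is a solution if and only if there is $\zeta\in Y^*$ such that
\begin{equation}\label{eq:opt}
-\zeta\in\lambda\,\partial D(\cdot,f)(A\bar u),\qquad w:=A^*\zeta\in\partial R(\bar u-K\bar C),\qquad T:=K^*w\in\partial J(\bar C).
\end{equation}
Here $w\in L^{q'}(\Omega)\subset L^2(\Omega)$ and $\|\zeta\|\le\lambda\ell$. Thus $\|T\|_2\le|\Sigma|^{1/2}\|A\|\lambda\ell$. We add the subgradient inequalities for $D$ and $R$ to the identity $J(C)-J(\bar C)=G_T(C)+\langle T,C-\bar C\rangle$. The linear terms cancel, and we obtain
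\[
E(u,C)-\min E\ge G_T(C)\qquad\text{for all }(u,C).
\]
Hence $\Sol(f)\subset F:=F(T)$, and the assertions follow from Lemmas \ref{lem:face} and \ref{lem:growth}.

(iii) Now $\zeta=\lambda(f-A\bar u)$. Comparison with $(u,C)=(0,0)$ gives
\[
\|\zeta\|\le\lambda\|f\|,\qquad J(\bar C)\le\frac\lambda2\|f\|^2 .
\]
The first inequality proves the rank bound. The second shows that solutions stay bounded for bounded data.

Let $(u_i,C_i)$ be solutions for data $f_i$, with multipliers $\zeta_i$. Monotonicity of $\partial R$ and $\partial J$ in \eqref{eq:opt} gives $(\zeta_1-\zeta_2,Au_1-Au_2)\ge0$. Since $f_i=\zeta_i/\lambda+Au_i$, it follows that
\begin{equation}\label{eq:nonexp}
\lambda^{-2}\|\zeta_1-\zeta_2\|^2+\|Au_1-Au_2\|^2\le\|f_1-f_2\|^2 .
\end{equation}
In particular, $\zeta$, $A\bar u$ and $F$ depend only on $f$.

Let $C'\in\Sol(f')$, with corresponding $T'$. For any $C\in F$, the computation in \eqref{eq:sym} gives $G_T(C')\le\|T-T'\|_2\|C'-C\|_*$. Taking the infimum over $C$ and using Lemma \ref{lem:growth}, we get
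\[
\dist(C',F)^2\le\kappa\|C'\|_*\|T-T'\|_2\dist(C',F).
\]
Together with \eqref{eq:nonexp}, this proves \eqref{eq:calm}. The estimate \eqref{eq:lip} follows from \eqref{eq:nonexp} and Lemma \ref{lem:twopoint} with $\Phi C=(\langle B_j,C\rangle)_{j=1}^m$.

(iv) Here $u=KC$, and \eqref{eq:opt} gives
\[
\Sol(f)=\{C\in F\mid AKC=A\bar u\}.
\]
This is a bounded polyhedron in the block weights. Given $C'\in\Sol(f')$ with $\|f'-f\|\le1$, \eqref{eq:calm} provides $\tilde C\in F$ with $\|C'-\tilde C\|_*\lesssim\|f'-f\|$. By \eqref{eq:nonexp}, also $\|AK\tilde C-A\bar u\|\lesssim\|f'-f\|$. Hoffman's bound in $\spn F$ gives $\dist(\tilde C,\Sol(f))\lesssim\|f'-f\|$, which proves the estimate.

If (a) holds, we apply Lemma \ref{lem:twopoint} with $\Phi=AK$, and \eqref{eq:nonexp} yields (c). Clearly (c) implies (b). Finally, suppose that $\sum_ja_jAKB_j=0$ with $a\neq0$. For $t>0$, put $f_t=f+tAK\sum_jB_j$. For all sufficiently small $|s|$, the tensor $\bar C+\sum_j(t+sa_j)B_j$ lies in $F$ and satisfies \eqref{eq:opt} for the data $f_t$, with the same $\zeta$. Hence $\Sol(f_t)$ is not a singleton for any $t>0$, and (b) fails.
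\end{proof}

\begin{rem}[Applications]
Part (i) covers the settings of \cite{CHP} with the convex potential, including total generalized variation (TGV) as cartoon prior, inpainting and exact cartoon-texture decomposition. Part (ii) covers all data terms $\frac1r\|Au-f\|_Y^r$ with $r\ge1$. For $r=1$, the bound \eqref{eq:rank} does not depend on $f$. Part (iii) covers denoising and deconvolution.
\end{rem}

\begin{rem}[The weights]
The block weights need not be unique under the standing assumptions. For example, $R(v)=\min\{J(C)\mid KC=v\}$ is an admissible cartoon prior. If $(u,C)$ is a solution for this prior, then so is $(u,tC)$ for all $t\in[0,1]$. On the other hand, condition (a) in part (iv) always holds for $m\le1$, since $(\zeta,AKB_j)=J(B_j)>0$.
\end{rem}

\begin{rem}[Strong convergence]
In the quadratic case, let $f_n\to f$ and $C_n\in\Sol(f_n)$. By \eqref{eq:calm}, the bounded sequence $(C_n)_n$ approaches a finite dimensional cone, so it is relatively compact in the nuclear norm. By \eqref{eq:K}, the texture parts $KC_n$ then converge uniformly along a subsequence. This holds for every admissible cartoon prior.
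\end{rem}

The same tools apply to vanishing noise. The first part of the following proof is the Bregman distance estimate of Burger and Osher \cite{BO}.

\begin{cor}
In the quadratic case, let $(u^\dagger,C^\dagger)$ and $\zeta\in Y$ satisfy the source condition
\[
A^*\zeta\in\partial R(u^\dagger-KC^\dagger),\qquad T:=K^*A^*\zeta\in\partial J(C^\dagger).
\]
Let $\|f^\delta-Au^\dagger\|\le\delta$ with $\delta\in(0,1]$, and let $(u^\delta,C^\delta)$ solve \eqref{eq:P} with data $f^\delta$ and $\lambda=1/\delta$. Then, with $\kappa$ independent of $\delta$,
\[
\rank C^\delta\le|\Sigma|\Big(\frac{\|A\|(1+2\|\zeta\|)}{1-\nu}\Big)^2,\qquad\dist(C^\delta,F(T))\le\kappa\sqrt\delta .
\]
\end{cor}
\begin{proof}
Put $r=\|Au^\delta-f^\delta\|$. Comparing the energy with that of $(u^\dagger,C^\dagger)$ shows that $J(C^\delta)$ is bounded. With the source condition, the same comparison gives $\frac{r^2}{2\delta}+G_T(C^\delta)\le\frac\delta2+\|\zeta\|(r+\delta)$, that is,
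\[
\frac{(r-\delta\|\zeta\|)^2}{2\delta}+G_T(C^\delta)\le\frac\delta2(1+\|\zeta\|)^2 .
\]
Lemma \ref{lem:growth} gives the rate. The multiplier of $(u^\delta,C^\delta)$ in \eqref{eq:opt} has norm $r/\delta\le1+2\|\zeta\|$, so Lemma \ref{lem:face} gives the rank bound.
\end{proof}

\section{The number of atoms}\label{sec:number}

\subsection{Optimality of the rank bound}

In the quadratic case, Theorem \ref{thm:main} bounds the number of atoms by a multiple of $\lambda^2\|f\|^2$. We show that this order is attained already for denoising. The assumptions on $R$ below hold for $R=\I_{\{0\}}$ and, if $d\le2$, for positive multiples of the total variation and of second order TGV (see the appendix).

\begin{prop}\label{prop:lower}
Consider the quadratic case with $q=2$, $Y=L^2(\Omega)$ and $A=I$. Assume that $R$ is positively one-homogeneous, that $U\subset L^\infty(\Omega)$, and that $\{v\in U^\perp\mid R(v)\le1\}$ is relatively compact in $L^1(\Omega)$. Then there is $\kappa_0>0$ such that, for all $n\in\N$ and $\lambda>0$, some $f\in L^2(\Omega)$ satisfies
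\[
\lambda^2\|f\|_2^2\le n/\kappa_0\qquad\text{and}\qquad\rank C\ge\kappa_0n\quad\text{for all }C\in\Sol(f).
\]
\end{prop}
\begin{proof}
Fix a nonzero $\theta\in C_c^\infty(\Omega)$. The kernel $\theta(y+z)$ on $\Omega_\Sigma\times\Sigma$ has an SVD $\sum_ls_l\varphi_l(y)\psi_l(z)$, and we scale $\theta$ so that $s_1=\max_ls_l=1$. For fixed $n$ and $N\in\N$, put
\[
w_N(x)=\theta(x)\sum_{j=1}^n2\cos(N2^jx_1),\qquad\tilde w_N=w_N-P_Uw_N,\qquad T_N=K^*\tilde w_N,
\]
where $P_U$ is the orthogonal projection onto $U$. All limits below are for $N\to\infty$, and the constants in $\lesssim$ depend neither on $n$ nor on $N$. By the Riemann--Lebesgue lemma, $w_N\to0$ weakly* in $L^\infty(\Omega)$ and $\|w_N\|_2^2\to2n\|\theta\|_2^2$. Hence $P_Uw_N\to0$ uniformly.

\emph{Step 1: The singular values of $T_N$.} Let $e_1,\dots,e_{2n}$ be the functions $\sqrt2\cos(N2^jx_1)$ and $\sqrt2\sin(N2^jx_1)$. Put $\varepsilon_k=1$ for the cosines and $\varepsilon_k=-1$ for the sines. The addition formula gives
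\[
K^*w_N=\sum_ls_l\sum_{k=1}^{2n}\varepsilon_k\,(\varphi_le_k)\otimes P_H(\psi_le_k).
\]
The part with $l>l_0$ has norm at most $2n(\sum_{l>l_0}s_l^2)^{1/2}$ in $\HS$, uniformly in $N$. Moreover, $e_ke_{k'}\to\delta_{kk'}$ and $e_k\to0$ weakly* in $L^\infty$, and $I-P_H$ has finite rank. Hence the Gram matrices of the finite families $(\varphi_le_k)_{l\le l_0,k}$ and $(P_H(\psi_le_k))_{l\le l_0,k}$ converge to the identity. Letting first $N\to\infty$ and then $l_0\to\infty$, and setting
\[
C_N=\frac1{2n}\sum_{k=1}^{2n}\varepsilon_k(\varphi_1e_k)\otimes P_H(\psi_1e_k),
\]
we obtain
\begin{equation}\label{eq:test}
\limsup\|T_N\|_\op\le1,\qquad\langle T_N,C_N\rangle\to1,\qquad\|C_N\|_*\to1,\qquad\|C_N\|_2\to(2n)^{-1/2}.
\end{equation}

\emph{Step 2: An $L^4$ estimate.} We claim that, for large $N$,
\begin{equation}\label{eq:L4}
\|T_Np\|_{L^4(\Omega_\Sigma)}\lesssim|p|\qquad\text{for all }p\in H .
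\end{equation}
By \eqref{eq:K}, the contribution of $P_Uw_N$ tends to zero, so it suffices to consider $K^*w_N$. Write $\theta(x)=\int\hat\theta(\eta)e^{i\eta\cdot x}\wrt\eta$ with $\hat\theta\in L^1(\R^d)$, and let $\Xi=\{\pm N2^j\mid1\le j\le n\}$. Then
\[
((K^*w_N)p)(y)=\int\hat\theta(\eta)e^{i\eta\cdot y}\sum_{\xi\in\Xi}\alpha_\xi(\eta)e^{i\xi y_1}\wrt\eta,\qquad\alpha_\xi(\eta)=\int_\Sigma p(z)e^{i\eta\cdot z}e^{i\xi z_1}\wrt z .
\]
Fix a cube $\Gamma\supset\Omega_\Sigma\cup\Sigma$ with side length in $2\pi\N$. Bessel's inequality on $\Gamma$ gives $\sum_\xi|\alpha_\xi(\eta)|^2\le|\Gamma||p|^2$. Since $2^j+2^k$ determines $\{j,k\}$, expanding the fourth power gives the classical inequality for lacunary sums,
\[
\int_\Gamma\Big|\sum_{\xi>0}\alpha_\xi e^{i\xi y_1}\Big|^4\wrt y\le2|\Gamma|\Big(\sum_{\xi>0}|\alpha_\xi|^2\Big)^2,
\]
and likewise for $\xi<0$. Minkowski's inequality in $\eta$ now proves \eqref{eq:L4}.

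\emph{Step 3: A face of large rank.} Let $\mu_N=\max\{\langle T_N,C\rangle\mid J(C)\le1\}$. The maximum is attained, since $\{J\le1\}$ is weakly compact in $\HS$. By \eqref{eq:test} and \eqref{eq:norms},
\[
\limsup\mu_N^{-1}\le1-\nu+\nu\omega/\sqrt{2n}.
\]
We fix $N$ so large that \eqref{eq:L4} holds, that $\mu_N^{-1}\le1+\omega$, and that $w=\tilde w_N/\mu_N$ and $T=K^*w$ satisfy
\[
\|T\|_\op\le1-\nu+\frac{\nu\omega}{\sqrt n},\qquad\|w\|_2^2\lesssim n,\qquad(w,v)\le\tfrac12R(v)\quad\text{for all }v\in L^2(\Omega).
\]
The last property can be achieved because $w\perp U$, and because weak* null sequences in $L^\infty$ converge uniformly on compact subsets of $L^1$. By construction, $T\in\T$ and $F(T)\ne\{0\}$.

Take any $C=\sum_i\sigma_ic_i\otimes p_i\in F(T)$ with $\|C\|_*=1$. From $J(C)=\langle T,C\rangle\le\|T\|_\op$ we get $\|C\|_{1,2}\le\omega/\sqrt n$. The function $\chi=(\sum_i\sigma_i^2(Tp_i)^2)^{1/2}$ satisfies
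\[
\|\chi\|_4^2\le\sum_i\sigma_i^2\|Tp_i\|_4^2\lesssim\|C\|_2^2
\]
by \eqref{eq:L4}. Using \eqref{eq:pair}, the Cauchy--Schwarz inequality and H\"older's inequality, we obtain
\[
(1-\nu)\|C\|_2^2\le\sum_i\sigma_i^2(c_i,Tp_i)\le\int_{\Omega_\Sigma}|C|\,\chi\wrt y\le\|C\|_{1,2}^{1/2}\|C\|_2^{1/2}\|\chi\|_4\lesssim\|C\|_{1,2}^{1/2}\|C\|_2^{3/2}.
\]
Thus $\|C\|_2\lesssim\|C\|_{1,2}\lesssim n^{-1/2}$. By \eqref{eq:norms}, every nonzero element of $F(T)$ has rank $\gtrsim n$.

\emph{Step 4: The data.} Choose $C^\circ\in F(T)\setminus\{0\}$ with $\lambda\|KC^\circ\|_2\le1$, and put $f=w/\lambda+KC^\circ$. Then $\lambda^2\|f\|_2^2\lesssim n$, and $(KC^\circ,C^\circ)$ satisfies \eqref{eq:opt} with $\zeta=w$. By \eqref{eq:nonexp}, every solution $(u,C)$ has $u=KC^\circ$ and satisfies \eqref{eq:opt} with the same $\zeta$. In particular, $C\in F(T)$.

If $C=0$, then $w\in\partial R(KC^\circ)$, and hence $(w,KC^\circ)=R(KC^\circ)$ by homogeneity. This contradicts
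\[
0<J(C^\circ)=(w,KC^\circ)\le\tfrac12R(KC^\circ).
\]
So $C\ne0$, and Step 3 completes the proof.
\end{proof}

\subsection{The semi-convex model}

The variant of \cite{CHP} replaces $\|C\|_*$ in \eqref{eq:P} by $\sum_i\phi(\sigma_i)$. The potential used there is $\phi(t)=t-\epsilon\delta t^2$ on $[0,1/(2\epsilon)]$, continued affinely, with $\delta<1$. It satisfies the following hypothesis with $\eta=1-\delta$.

\begin{prop}
Let $\phi(0)=0$ and $\phi(t)-\phi(s)\ge\eta(t-s)$ for $t\ge s\ge0$, where $\eta>0$. Let $(u,C)$ be a local minimizer in $L^q(\Omega)\times\Nuc$ of the modified energy, with finite value. If $D(\cdot,f)$ is $\ell$-Lipschitz near $Au$, then
\[
\rank C\le|\Sigma|\Big(\frac{\lambda\ell\|A\|}{\eta(1-\nu)}\Big)^2 .
\]
\end{prop}
\begin{proof}
Take $k\ge1$ terms of the SVD of $C$ and put $X=\sum_{i=1}^kc_i\otimes p_i$. Compare $(u,C)$ with $(u-tKX,C-tX)$ for small $t>0$. The cartoon part is unchanged. Since $|C|^2=\sum_i\sigma_i^2c_i^2$, the $L^{1,2}$ norm does not increase. The potential term decreases by at least $(1-\nu)\eta kt$, while by \eqref{eq:K} the data term increases by at most $\lambda\ell\|A\||\Sigma|^{1/2}t\sqrt k$. Local minimality gives the bound for $k$.
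\end{proof}

\section{Discussion}

The two norms in the model of \cite{CHP} were chosen to promote sparsity and low rank. We have shown that, together, they also determine the atoms: every exposed face of their sum is generated by finitely many blocks, and these faces are stable under perturbations. The uniqueness argument does not use the convolutional structure, so part (i) of Theorem \ref{thm:main} also holds for the discretized problem.

Some questions remain open. The stability constants depend on the data and are not explicit. For a general cartoon prior, we give no rate for the block weights. For hard constraints such as inpainting, we obtain uniqueness of the atoms but no rank bound, since a multiplier as in \eqref{eq:opt} need not exist. For the semi-convex model, we prove only the rank bound. Finally, we do not know whether the images $KB_j$ are always linearly independent when $M$ consists of moment constraints. If they are, the pure texture model has a unique and locally Lipschitz solution for every injective $A$.

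\appendix
\section{Appendix: Standard results}

\noindent\textbf{Sum and chain rules} \cite[Chapter I]{ET}. Let $g_1$ be a real-valued continuous convex function on a Banach space $X_1$, let $g_2$ be a proper convex function on a Banach space $X_2$, and let $L:X_2\to X_1$ be bounded and linear. Then
\[
\partial(g_1\circ L+g_2)(x)=L^*\partial g_1(Lx)+\partial g_2(x)\qquad\text{for all }x\in X_2 .
\]

\noindent\textbf{Hoffman's bound} \cite{Hoffman}. Let $L_1,L_2$ be matrices and let $\mathcal P=\{x\in\R^n\mid L_1x=y,\ L_2x\ge0\}$ be nonempty. Then there is $\kappa>0$ such that every $x\in\R^n$ lies within distance $\kappa(|L_1x-y|+|(L_2x)_-|)$ of $\mathcal P$, where $(\cdot)_-$ is the componentwise negative part.

\medskip
\noindent\textbf{Total generalized variation} \cite{BH}. Let $d\le2$, let $R$ be the total variation or second order TGV, and let $U$ be the space of constant or affine functions, respectively. Then $R$ is invariant under $U$, and on $U^\perp\subset L^2(\Omega)$ both the $L^2$ norm and the $\mathrm{BV}$ norm are bounded by a multiple of $R$. In particular, $\{v\in U^\perp\mid R(v)\le1\}$ is relatively compact in $L^1(\Omega)$.

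\begin{thebibliography}{99}

\bibitem{APS} G.~S. Alberti, R.~Petit and S.~Sanna. A convex lifting approach for the Calder\'on problem. arXiv:2507.00645, 2025.

\bibitem{Boyer} C.~Boyer, A.~Chambolle, Y.~De Castro, V.~Duval, F.~de Gournay and P.~Weiss. On representer theorems and convex regularization. \emph{SIAM J. Optim.} 29, 2019.

\bibitem{BC} K.~Bredies and M.~Carioni. Sparsity of solutions for variational inverse problems with finite-dimensional data. \emph{Calc. Var. Partial Differential Equations} 59, 2020.

\bibitem{BCH} K.~Bredies, M.~Carioni and M.~Holler. Regularization graphs -- a unified framework for variational regularization of inverse problems. \emph{Inverse Problems} 38, 2022. arXiv:2111.03509.

\bibitem{BH} K.~Bredies and M.~Holler. Regularization of linear inverse problems with total generalized variation. \emph{J. Inverse Ill-Posed Probl.} 22, 2014.

\bibitem{BO} M.~Burger and S.~Osher. Convergence rates of convex variational regularization. \emph{Inverse Problems} 20, 2004.

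\bibitem{CHP} A.~Chambolle, M.~Holler and T.~Pock. A convex variational model for learning convolutional image atoms from incomplete data. \emph{J. Math. Imaging Vision} 62, 2020. Statement numbers refer to arXiv:1812.03077, December 2018.

\bibitem{CHNS} Y.~Cui, T.~Hoheisel, T.~T.~A. Nghia and D.~Sun. Lipschitz stability of least-squares problems regularized by functions with $\mathcal C^2$-cone reducible conjugates. arXiv:2409.13118, 2024.

\bibitem{DVW} D.~Drusvyatskiy, S.~A. Vavasis and H.~Wolkowicz. Extreme point inequalities and geometry of the rank sparsity ball. \emph{Math. Program.} 152, 2015. arXiv:1401.4774.

\bibitem{ET} I.~Ekeland and R.~T\'emam. \emph{Convex Analysis and Variational Problems}. SIAM, 1999.

\bibitem{GV} M.~Golbabaee and P.~Vandergheynst. Compressed sensing of simultaneous low-rank and joint-sparse matrices. arXiv:1211.5058, 2012.

\bibitem{GHS} M.~Grasmair, M.~Haltmeier and O.~Scherzer. Sparse regularization with $\ell^q$ penalty term. \emph{Inverse Problems} 24, 2008.

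\bibitem{HH} A.~Habring and M.~Holler. A generative variational model for inverse problems in imaging. \emph{SIAM J. Math. Data Sci.} 4, 2022.

\bibitem{Hoffman} A.~J. Hoffman. On approximate solutions of systems of linear inequalities. \emph{J. Res. Nat. Bur. Standards} 49, 1952.

\bibitem{HKPS} B.~Hofmann, B.~Kaltenbacher, C.~P\"oschl and O.~Scherzer. A convergence rates result for Tikhonov regularization in Banach spaces with non-smooth operators. \emph{Inverse Problems} 23, 2007.

\bibitem{HP} T.~Hoheisel and E.~Paquette. Flatness of the nuclear norm sphere, simultaneous polarization, and uniqueness in nuclear norm minimization. arXiv:2205.08442, 2022.

\bibitem{Nghia} T.~T.~A. Nghia. Geometric characterizations of Lipschitz stability for convex optimization problems. arXiv:2402.05215, 2024.

\bibitem{Ryan} R.~A. Ryan. \emph{Introduction to Tensor Products of Banach Spaces}. Springer, 2002.

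\bibitem{ZS} Z.~Zhou and A.~M.-C. So. A unified approach to error bounds for structured convex optimization problems. \emph{Math. Program.} 165, 2017. arXiv:1512.03518.

\end{thebibliography}

\end{document}
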